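# A short proof of the regret bound for meta Bayesian optimization, and the size of its constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Bayesian optimization replaces an unknown Gaussian process prior by the sample mean and covariance of earlier tasks. Wang, Kim and Kaelbling bounded its best-sample simple regret under GP-UCB and probability of improvement. We prove their main theorem, with the same algorithms and sample-size hypothesis, by applying Jensen's inequality at the first query. Our constants depend on the size of the domain. We show that this is unavoidable, so the domain-free constants in the original appendix are incorrect. For GP-UCB on finite domains, our constant has the best possible order on an explicit family of priors. A second short argument gives logarithmic constants when there is more training data and GP-UCB explores more.

## 1 Introduction

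Bayesian optimization (BO) uses a prior to decide where to evaluate an expensive function. When $N$ earlier functions from the same Gaussian process (GP) have been observed, it is natural to estimate that prior from them. Wang, Kim and Kaelbling [1], henceforth WKK, analyzed this procedure. Their main theorem bounds the regret after $T$ queries by a constant times $\lambda_T$. Here $\lambda_T^2=O(\rho_T/T)+\sigma^2$, $\rho_T$ is the maximum information gain, and $\sigma^2$ is the noise variance.

Their proof follows the estimated posterior through the run. It uses Schur complements of Wishart matrices, a conditional independence argument, a total variance calculation and Chebyshev's inequality. However, it applies bounds for fixed inputs to inputs that are random, including the maximizer of the objective. The resulting explicit constants do not involve the number $M$ of inputs, and with those constants the theorem is false. The statement in their main text leaves the constants unspecified.

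In this paper, we prove the main-text statement, with constants independent of $N$ and $T$, without analyzing the estimated posterior. The regret of the first query is at most a multiple of the largest standard deviation of an observation, and the information gain controls that standard deviation. Discarding the later queries looks wasteful, but there are priors on which WKK's GP-UCB gains nothing from them.

The contributions are (1) a short proof of the main theorem and its compact-domain version, (2) examples showing how large the constants must be, and (3) a bound with constants of order $\sqrt{\log(M/\delta)}$ under stronger hypotheses. The first contribution does not rely on the other two.

## 2 Background and related work

**BO with a known prior** was analyzed by Srinivas et al. [2]. Inequality (6) below and the confidence event in Appendix E are theirs, and we reprove both. The link between probability of improvement (PI) and GP-UCB appears in [3]. Takeno, Inatsu and Karasuyama [4] showed that GP-UCB with a constant exploration parameter can have linear expected cumulative regret. Proposition 4(b) exploits the same lack of exploration, for high-probability simple regret.

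**Meta BO** is studied here in the form given by WKK [1], the closest earlier work. The selection inequalities (4) and (5) are implicit in their proof, and Appendix E borrows their use of the iteration with least variance. We know of no earlier simplification of that proof. Takeno et al. [5] observed that the theorem does not yield sublinear cumulative regret. Theorem 6 of [6] is a bound of the same kind for pre-trained GPs; we have not examined its proof. Other work treats misspecified priors [7] and covariance parameters estimated online [8].

**Statistical tools** used here are classical. Bounding an average of dependent terms by Jensen's inequality is Hoeffding's device for U-statistics [9]. Lemma 5 uses Gaussian regression and the standard derivation of Hotelling's distribution [10]. It handles adaptivity by covering all submodels at once, as in post-selection inference [11].

## 3 Problem formulation and notations

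Let $f,f_1,\dots,f_N$ be independent samples from $GP(\mu,k)$ on $\mathfrak X$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. The learner knows none of $\mu,k,\sigma$. It receives observations of $f_1,\dots,f_N$ and then queries $f$ at $x_1,\dots,x_T$. Let $x_*$ be a maximizer of $f$, selected as a function of $f$ alone. The best-sample simple regret is
$$r_T=f(x_*)-\max_{t\le T}f(x_t).$$

**Notation.** Write $k(x)=k(x,x)$, and write $k(S)$ for the kernel matrix of a set $S$. Fix $\delta\in(0,1)$ and a positive $c\ge k_{\max}:=\max_x k(x)$. Put
$$\rho_T=\max_{|S|=T}\tfrac12\log\det\big(I+\sigma^{-2}k(S)\big),\qquad \gamma_T=\frac{2c\rho_T}{T\log(1+c/\sigma^2)},\qquad \lambda_T^2=\gamma_T+\sigma^2 .$$
The quantity $\gamma_T$ is exactly the $O(\rho_T/T)$ term of [1].

The true posterior mean and variance after observing $S$ are $\mu_S$ and $k_S$. A subscript $t$ stands for $S=\{x_1,\dots,x_t\}$, and we omit the subscript when $S$ is empty. We write $\chi_\nu$ for the length of a standard Gaussian vector in $\mathbb R^\nu$.

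## 4 Meta BO and its theoretical guarantees

At iteration $t$, the algorithm has estimates $\hat\mu_{t-1}$ and $\hat s_{t-1}$ of the predictive mean and standard deviation. It maximizes one of
$$\alpha^{\rm UCB}_{t-1}(x)=\hat\mu_{t-1}(x)+\zeta_t\hat s_{t-1}(x),\qquad \alpha^{\rm PI}_{t-1}(x)=\frac{\hat\mu_{t-1}(x)-\hat f^*}{\hat s_{t-1}(x)}.$$
PI is given a target $\hat f^*\ge f(x_*)$, and we write $\Delta=\hat f^*-f(x_*)$. With $\ell=\log(6/\delta)$ and $z=\sqrt{2\log(3/\delta)}$, WKK choose
$$\zeta_t=\frac{\Big(\frac{6(N-3+t+2\sqrt{t\ell}+2\ell)}{\delta N(N-t-1)}\Big)^{1/2}+z}{\big(1-2\sqrt{\ell/(N-t)}\big)^{1/2}}. \tag{1}$$
They assume $N\ge4\ell+T+2$. Since $\zeta_1$ decreases in $N$, it is at most its value $\bar\zeta$ at $N=4\ell+3$, which depends only on $\delta$.

All proofs are in the appendix.

### 4.1 $\mathfrak X$ is a finite set

Let $|\mathfrak X|=M$. The training data are noisy versions $Y_1,\dots,Y_N$ of $f_1,\dots,f_N$ on all of $\mathfrak X$. As in WKK's analysis, no entries are missing. Put $s_S(x)^2=k_S(x)+\sigma^2$, so that $Y_i(x)$ has variance $s(x)^2$.

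**Estimating GP parameters.** Let $\hat\mu$ and $\hat k$ be the sample mean and unbiased sample covariance of the $Y_i$. Given observations $Y(S)$ of $f$ on a set of size $t$, the estimators of [1] are
$$\begin{aligned}\hat\mu_S(x)&=\hat\mu(x)+\hat k(x,S)\hat k(S)^{-1}\big(Y(S)-\hat\mu(S)\big),\\ \hat s_S(x)^2&=\tfrac{N-1}{N-t-1}\big(\hat k(x)-\hat k(x,S)\hat k(S)^{-1}\hat k(S,x)\big).\end{aligned}\tag{2}$$
A repeated query would make the inverse undefined. We therefore maximize over unqueried inputs, and $T\le M$, as the definition of $\rho_T$ also requires.

The main theorem needs only the case $S=\emptyset$, where $\hat s(x)^2=\hat k(x)$.

**Lemma 1.** *Let $N\ge4\ell+1$, $H=\sqrt2M$ and $B=2\sqrt{\log(4H/\delta)}$. With probability at least $1-\delta$,*
$$|f-\hat\mu|\le2Bs\ \text{ and }\ \hat s\le Bs\ \text{ on }\mathfrak X,\qquad \hat s(x_*)\ge s(x_*)/2 .$$

**Regret bounds.** Let $\kappa=\sqrt{\min\{M,\,1+c/\sigma^2\}}$.

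**Theorem 2.** *Let $N\ge4\log(6/\delta)+T+2$. With probability at least $1-\delta$, GP-UCB with (1) and PI satisfy*
$$r_T^{\rm UCB}\le C_1\lambda_T,\qquad r_T^{\rm PI}\le C_2\lambda_T,$$
*where $C_1=(4+\bar\zeta)B\kappa$ and $C_2=2B(1+2B+\Delta/\sigma)\kappa$. The target $\hat f^*$ may depend arbitrarily on $f$ and the training data.*

This implies Theorem 2 of [1], whose coefficients of $\lambda_T$ are
$$(m+C_1)\Big(\sqrt{\tfrac{1+m}{1-m}}+1\Big)\qquad\text{and}\qquad(m+C_2)\Big(\sqrt{\tfrac{1+m}{1-m}}+1\Big)+C_3,$$
with $m=O((N-T)^{-1/2})$ and $C_3>0$. These exceed $C_1$ and $C_2$ for every $m\in[0,1)$. WKK's $C_2$ also depends on the target: it absorbs the ratio $(\hat f^*-\mu_{\tau-1}(x_*))/s_{\tau-1}(x_*)$, where $\tau=\arg\min_t k_{t-1}(x_t)$.

### 4.2 $\mathfrak X\subset\mathbb R^d$ is compact

Here $f(x)=\Phi(x)^\top W$, where $W\sim\mathcal N(u,\Sigma)$ and $\Phi:\mathfrak X\to\mathbb R^K$ is known. The training functions are observed at common inputs $\bar x$, the matrix $P=\Phi(\bar x)$ has full row rank, and $T\le K$. We take $\Phi$ continuous and, like [1], assume that the acquisition functions are defined and attain their maxima.

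From the observation vector $\bar y_i$ of $f_i$, WKK form $\hat W_i=(PP^\top)^{-1}P\bar y_i$. Their initial estimates $\hat\mu$ and $\hat s^2$ are the sample mean and variance of $Y_i(x)=\Phi(x)^\top\hat W_i$. Their later updates play no part in our argument. Now $Y_i(x)$ has variance
$$s(x)^2=k(x)+\bar\sigma^2(x),\qquad \bar\sigma^2(x)=\sigma^2\Phi(x)^\top(PP^\top)^{-1}\Phi(x).$$
In this setting, define $B$ using $H=2^{K/2}$, and put
$$\kappa^2=\frac{\max_xs(x)^2}{k_{\max}/K+\min_x\bar\sigma^2(x)}.$$
We exclude the degenerate case of a zero denominator, in which $f$ is deterministic.

**Theorem 3.** *In this setting Theorem 2 holds with $\Delta/\sigma$ replaced by $\Delta/s(x_*)$, and with $\lambda_T^2$ replaced by $\gamma_T+\min_x\bar\sigma^2(x)$.*

This gives Theorem 4 of [1], which uses the larger quantity $\gamma_T+\bar\sigma^2(x_\tau)$.

### 4.3 Bounding the constants from below

We return to finite $\mathfrak X$.

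**Proposition 4.** *Fix $\delta\in(0,1)$.*

*(a) For every $N\ge4\ell+3$ and $D>0$, there is an instance with $T=c=\sigma=1$, $\rho_1=0$ and $\hat f^*=f(x_*)=\mu(x_*)$ on which each algorithm has regret $D$ with probability greater than $\delta$.*

*(b) There is an $n_0(\delta)$ such that, for all $T\ge n\ge n_0$, some instance with $M=T+n$, $c=1$ and $\sigma^2=n/T$ has the following property. For all sufficiently large $N$, GP-UCB with (1) satisfies*
$$\frac{r_T}{\lambda_T}\ \ge\ \sqrt{\frac{T\log n}{2n}}\ \ge\ \frac\kappa2\sqrt{\log n}$$
*with probability greater than $\delta$.*

On the instances in (a), the explicit bounds in Appendix B of [1] depend only on $N$ and $\delta$. Both are therefore false.

Part (b) shows that more training data does not rescue GP-UCB. Taking $T=n^2$ matches our constant $C_1=O_\delta(\kappa\sqrt{\log M})$ up to a factor depending only on $\delta$. Taking $n=n_0$ shows that the coefficient must sometimes be of order at least $\sqrt M$.

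### 4.4 Logarithmic constants from more data and more exploration

By Proposition 4(b), a constant that is logarithmic in $M$ for all noise levels requires changing (1). Keep $\mathfrak X$ finite and define
$$a=\sqrt{2\log\frac{10M^T}{\delta}},\qquad \epsilon=\frac a{\sqrt{N-T}},\qquad \iota=\frac{3a\epsilon}{1-\epsilon},\qquad \beta=\sqrt{2\log\frac{2MT}\delta}.$$
No input is queried twice, so we may draw the noisy version $Y$ of $f$ on all of $\mathfrak X$ in advance.

**Lemma 5.** *Let $N>T+a^2$. With probability at least $1-\delta/2$, for all $S$ with $|S|<T$ and all $x\notin S$,*
$$|\hat\mu_S(x)-\mu_S(x)|\le\iota\,s_S(x),\qquad|\hat s_S(x)-s_S(x)|\le\epsilon\,s_S(x).$$

**Theorem 6.** *Let $N>T+a^2$, $R=\frac{1+\epsilon}{1-\epsilon}$ and $\eta=(\iota+\beta)(R+1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) GP-UCB with $\zeta_t=(\iota+\beta)/(1-\epsilon)$ has $r_T\le\eta\lambda_T$.*

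*(b) PI, with a target depending only on the training data, has $r_T\le(\eta+R\Delta/\sigma)\lambda_T$ whenever $\Delta\ge0$.*

The coefficient $\eta$ has the shape proposed by WKK, and it tends to $2\beta$ as $N\to\infty$. For a concrete bound, let $L=\log(10M/\delta)$ and $N\ge T+8T^2L$. Then $a^2\le2TL$, $\epsilon\le\frac12$, $\iota\le4.25\sqrt L$ and $\beta\le2\sqrt L$, so $\eta\le25\sqrt L$.

## 5 Conclusion

The main theorem of [1] follows from the first query alone, and its constants necessarily grow with the domain. For the original GP-UCB rule, analyzing the later queries cannot improve the order of the constant in general. With more exploration and more training data, a regression argument makes the constant logarithmic.

## A Caveats

**Scope.** Theorems 2 and 3 prove the main-text statements of [1], reading "constant" as independent of $N$ and $T$. We do not prove the explicit constants of its appendix, which Proposition 4 refutes. Since Theorems 2 and 3 use one query, they are not evidence that the algorithm learns during the run.

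**What remains open here.** Theorem 6 does use the later queries, but it needs more training data than [1] assumes and a PI target fixed in advance. We do not know whether its sample size is optimal. We also do not claim that our constants for PI or for compact domains are optimal.

## B Proofs for Section 4.1

We use the Chernoff bound for chi-squared variables. The probability that $\chi_\nu/\sqrt\nu\le q$ (for $0<q<1$), or that $\chi_\nu/\sqrt\nu\ge q$ (for $q>1$), is at most
$$\big(q^2e^{1-q^2}\big)^{\nu/2}\le e^{-\nu(q-1)^2/2}.\tag{3}$$

**Proof of Lemma 1.** Let $\|g\|=\sup_x|g(x)|/s(x)$ and $G=Y_1-\mu$. A standard normal $Z$ has $\mathbb E e^{Z^2/4}=\sqrt2$. Bounding the maximum by the sum gives $\mathbb Ee^{\|G\|^2/4}\le H$.

By Jensen's inequality, the same bound holds with $G$ replaced by $f-\mu$, by $\hat\mu-\mu$, or by $\hat s$:

- $f-\mu$ has the law of $\mathbb E[G\mid f_1]$.
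- $\hat\mu-\mu$ is an average of copies of $G$.
- $\hat s^2$ is the average of $G_{ij}^2$ over $i<j$, where $G_{ij}=(Y_i-Y_j)/\sqrt2$ is a copy of $G$. Thus $\|\hat s\|^2$ is at most the average of the $\|G_{ij}\|^2$.

By Markov's inequality, each of these three norms exceeds $B$ with probability at most $He^{-B^2/4}=\delta/4$.

The input $x_*$ is independent of the training data, so $\hat s(x_*)/s(x_*)$ has the law of $\chi_{N-1}/\sqrt{N-1}$. By (3), it is below $1/2$ with probability at most
$$(e^{3/4}/4)^{(N-1)/2}\le e^{-(N-1)/4}\le\delta/6.$$
A union bound and the triangle inequality finish the proof. ∎

**Proof of Theorem 2.** We record two deterministic facts, for general $t$ so that Appendix E can reuse them.

*Selection.* Suppose $x_*$ has not been queried before iteration $t$, and let $e=|f-\hat\mu_{t-1}|$. Rearranging $\alpha_{t-1}(x_t)\ge\alpha_{t-1}(x_*)$ gives, for GP-UCB,
$$r_T\le f(x_*)-f(x_t)\le e(x_t)+\zeta_t\hat s_{t-1}(x_t)+\big[e(x_*)-\zeta_t\hat s_{t-1}(x_*)\big],\tag{4}$$
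and for PI,
$$r_T\le\hat f^*-f(x_t)\le e(x_t)+\hat s_{t-1}(x_t)\,\frac{\Delta+e(x_*)}{\hat s_{t-1}(x_*)}.\tag{5}$$

*Information gain.* Let $S=\{x_1,\dots,x_T\}$ consist of any distinct inputs. Successive Schur complements give
$$\prod_{t\le T}\big(1+k_{t-1}(x_t)/\sigma^2\big)=\det\big(I+k(S)/\sigma^2\big)\le \exp(2\rho_T).$$
By concavity, $v\le c\log(1+v/\sigma^2)/\log(1+c/\sigma^2)$ for $v\in[0,c]$. Hence
$$\sum_{t\le T}k_{t-1}(x_t)\le T\gamma_T.\tag{6}$$

*The first query.* Let $s_{\max}=\max_xs(x)$. On the event of Lemma 1, inequalities (4) and (5) at $t=1$ give
$$r_T^{\rm UCB}\le(4+\bar\zeta)B\,s_{\max},\qquad r_T^{\rm PI}\le2B\Big(1+2B+\frac{\Delta}{s(x_*)}\Big)s_{\max}.\tag{7}$$
Applying (6) to a sequence that starts at a maximizer of $k(x)$ shows that $k_{\max}\le T\gamma_T$. Therefore $s_{\max}^2\le T\gamma_T+\sigma^2\le M\lambda_T^2$. Also $s_{\max}^2\le c+\sigma^2\le(1+c/\sigma^2)\lambda_T^2$. Substituting $s_{\max}\le\kappa\lambda_T$ and $s(x_*)\ge\sigma$ into (7) proves the theorem. ∎

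## C Proofs for Section 4.2

**Proof of Theorem 3.** Each $Y_i$ is again $f_i$ plus independent centered Gaussian noise. With $V=\Sigma+\sigma^2(PP^\top)^{-1}$, we can write $G(x)=\Phi(x)^\top V^{1/2}\xi$ for some $\xi\sim\mathcal N(0,I_K)$, and $s(x)=|V^{1/2}\Phi(x)|$. Where $s(x)=0$, all the functions involved vanish, and we omit such $x$ from the norm.

Cauchy–Schwarz gives $\|G\|\le|\xi|$, so $\mathbb Ee^{\|G\|^2/4}\le2^{K/2}=H$. The rest of the proof of Lemma 1 is unchanged, and (7) follows. By (6), $k_{\max}\le T\gamma_T\le K\gamma_T$. Hence $s_{\max}^2\le\kappa^2(\gamma_T+\min_x\bar\sigma^2(x))$. ∎

## D Proofs for Section 4.3

**Proof of Proposition 4(a).** Take $k\equiv0$ and $\hat f^*=0$. Let $f=\mu$ equal $0$ at $x_*$ and $-D$ at the other $M-1$ inputs. Under either rule, the first acquisition values of those other inputs are i.i.d. with support unbounded above. They are independent of the acquisition value of $x_*$, and none of these laws depends on $M$. Hence $\Pr[x_1=x_*]\to0$ as $M\to\infty$. ∎

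**Proof of Proposition 4(b).** Take $T$ *safe* inputs at which $f=0$, and $n$ *risky* inputs with independent $\mathcal N(-z-1,1)$ values. Then $\rho_T=\frac n2\log(1+\sigma^{-2})$, so $\lambda_T^2=2n/T$. Also $\kappa^2\le1+T/n\le2T/n$.

Fix $n$ and $T$, and let $N\to\infty$. Then $\zeta_t\to z$. Almost surely, $\hat\mu\to\mu$ and $\hat k(\mathfrak X)\to k(\mathfrak X)+\sigma^2I$, which is diagonal and invertible. By (2), for each of the finitely many pairs $(S,x)$ with $|S|<T$ and $x\notin S$, the acquisition value tends to $\mu(x)+zs(x)$.

This limit is $z\sigma$ at a safe input. At a risky input it is
$$-z-1+z\sqrt{1+\sigma^2}\le z\sigma-1.$$
An unqueried safe input is available at every iteration. So, with probability tending to one, all $T$ queries are safe.

The maximum of $n$ independent standard normals, divided by $\sqrt{2\log n}$, tends to $1$ in probability. Choose $n_0\ge2$ so that, for $n\ge n_0$, some risky value exceeds $\sqrt{\log n}$ with probability at least $(1+\delta)/2$. For large $N$, we then have $r_T\ge\sqrt{\log n}$ with probability greater than $\delta$. Dividing by $\lambda_T$ gives the claim. ∎

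## E Proofs for Section 4.4

We use (3) and the bound $\Pr[|Z|>a]\le e^{-a^2/2}$ for a standard normal $Z$.

**Proof of Lemma 5.** Fix $S$ with $|S|=t<T$, and fix $x\notin S$. Given $Y_i(S)$, the value $Y_i(x)$ is Gaussian, with mean affine in $Y_i(S)$ and variance $s_S(x)^2$. The estimators (2) are the least-squares prediction at $Y(S)$ and the residual mean square for this regression with an intercept. Conditionally on the regressors and $Y(S)$, the Gaussian linear model gives
$$\frac{\hat s_S(x)}{s_S(x)}\sim\frac{\chi_{N-t-1}}{\sqrt{N-t-1}},\qquad\frac{\hat\mu_S(x)-\mu_S(x)}{s_S(x)}=Z\sqrt h,\qquad h=\frac1N+v^\top Q^{-1}v.$$
Here $Z$ is standard normal, $v=Y(S)-\hat\mu(S)$ and $Q=(N-1)\hat k(S)$.

Invertible affine changes of the regressors leave $h$ unchanged, so take them to be standard normal. Then $v\sim\mathcal N(0,(1+1/N)I_t)$ is independent of $Q$, and the law of $Q$ is rotation invariant. Thus $v^\top Q^{-1}v$ has the law of $|v|^2(Q^{-1})_{11}$.

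The reciprocal of $(Q^{-1})_{11}$ is the residual sum of squares of the first regressor on an intercept and the other $t-1$ regressors. Its law is $\chi^2_{N-t}$. Therefore
$$h\sim\frac1N+\Big(1+\frac1N\Big)\frac{\chi_t^2}{\chi_{N-t}^2},$$
which also holds for $t=0$ with $\chi_0=0$.

We have $a\ge1$. We also have $t\le a^2$, since $t\ge1$ forces $M\ge2$. By (3), outside an event of probability at most $2e^{-a^2/2}$,
$$\chi_t\le\sqrt t+a\le2a,\qquad \chi_{N-t}\ge\sqrt{N-t}-a\ge(1-\epsilon)\sqrt{N-T}.$$
So, with the same failure probability,
$$h\le\frac{1+8a^2}{(1-\epsilon)^2(N-T)}\le\Big(\frac{3\epsilon}{1-\epsilon}\Big)^2.$$
Outside a further event of probability at most $3e^{-a^2/2}$, we have $|Z|\le a$ and $|\hat s_S(x)/s_S(x)-1|\le a/\sqrt{N-t-1}\le\epsilon$. Both conclusions then hold for $(S,x)$.

There are at most $M^T$ pairs $(S,x)$, because a pair is determined by listing $S$ and padding the list with $x$ to length $T$. The total failure probability is at most $5M^Te^{-a^2/2}=\delta/2$. ∎

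**Proof of Theorem 6.** Condition on the training data. Each query is then a function of the earlier observations, so given those observations, $f(x)\sim\mathcal N(\mu_{t-1}(x),k_{t-1}(x))$. By a union bound, $|f-\mu_{t-1}|\le\beta s_{t-1}$ on $\mathfrak X$ for all $t\le T$, except with probability at most $MTe^{-\beta^2/2}=\delta/2$.

Lemma 5 covers every set $S$, including those the algorithm selects. Thus, with probability at least $1-\delta$, at every iteration and every unqueried input,
$$|f-\hat\mu_{t-1}|\le(\iota+\beta)s_{t-1},\qquad(1-\epsilon)s_{t-1}\le\hat s_{t-1}\le(1+\epsilon)s_{t-1}.$$

By (6), some iteration $t$ has $s_{t-1}(x_t)\le\lambda_T$. If $x_*$ was queried before it, then $r_T=0$. Otherwise (4) and (5) apply.

For GP-UCB, the bracket in (4) is nonpositive, and the remaining terms sum to at most $(\iota+\beta)(1+R)\lambda_T=\eta\lambda_T$.

For PI, inequality (5) and $s_{t-1}(x_*)\ge\sigma$ give
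$$r_T\le\big[(\iota+\beta)+R(\iota+\beta+\Delta/\sigma)\big]\lambda_T=(\eta+R\Delta/\sigma)\lambda_T.\qquad∎$$
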